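# MONOTONE POLYNOMIAL OPERATORS ON POLYHEDRA: SHARP ERROR BOUNDS AND THE PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable variational inequality on a polyhedron in $R^n$, given by a polynomial mapping of degree at most $d$, $d\ge2$, that is monotone on the polyhedron. On bounded sets, the distance to the solution set is shown to be at most a constant times the residual to the power $1/p$, where $p=d^{s+1}$ for even $d$ and $p=(d+1)(d-1)^s-1$ for odd $d$. The integer $s$ measures the failure of strict complementarity. The exponent does not involve $n$, and it is attained for every $d$ and $s$. One has $p=d$ if some solution is strictly complementary, or if the mapping is monotone on the whole space. The exact proximal point algorithm with constant parameter converges at the rate $O(k^{-1/(p-1)})$, which is optimal in this class as an estimate uniform over bounded sets of starting points. For rational data and a mapping monotone on the whole space, solvability can be decided, and a solution approximated in distance, in polynomial time.

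## 1. Introduction.

Let $D\subset R^n$ be a nonempty polyhedron, and let $F:R^n\to R^n$ have polynomial components of degree at most $d$, where $d\ge2$. The mapping $F$ is *monotone* on a convex set if

$$B(x,y)=\langle F(x)-F(y),x-y\rangle \tag{1.1}$$

is nonnegative for all $x,y$ in that set. We assume throughout that $F$ is monotone on a polyhedron $\Omega\supset D$. The choice $\Omega=D$ is allowed. With $N_D$ denoting the normal cone, which is empty outside $D$, the operator

$$T=F+N_D \tag{1.2}$$

is maximal monotone [18]. The closed convex set $Z=T^{-1}(0)$ consists of the points $z\in D$ such that $\langle F(z),x-z\rangle\ge0$ for all $x\in D$.

This model includes monotone complementarity problems with polynomial data and convex-concave polynomial games on polyhedra. Through the Lagrangian, it also includes the optimality conditions of all programs with a convex polynomial objective and convex polynomial constraints.

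The *proximal point algorithm* for finding a point of $Z$ is

$$\|z^{k+1}-P_k(z^k)\|\le\varepsilon_k,\qquad P_k=(I+c_kT)^{-1},\qquad c_k>0. \tag{1.3}$$

Rockafellar [19] proved convergence when $Z\ne\varnothing$, the errors are summable and $\inf c_k>0$. To obtain a rate, he assumed in addition that the solution is unique and that $T^{-1}$ is Lipschitz continuous at $0$. Luque [14] showed that rates follow more generally from an *error bound*

$$\operatorname{dist}(z,Z)\le\alpha\|w\|^{1/p}\qquad\text{for } w\in T(z); \tag{1.4}$$

see also [11]. If $F$ is affine, then (1.4) holds with $p=1$ for small $w$, by a theorem of Robinson [16]. For nonlinear $F$ the Lipschitz property is generic with respect to the right side [21], but a given problem need not have it. Our aim is to find the exponent that can be guaranteed without it.

Some finite $p$ always works on bounded sets, by the Łojasiewicz inequality [13]. The explicit values known for polynomial complementarity problems grow exponentially with $n$ [12]. Without monotonicity this cannot be avoided: the mapping $(z_1^d-z_2,\dots,z_{n-1}^d-z_n,z_n^d)$ on $R^n$ requires $p=d^n$. The general exponents of Li [10] for piecewise convex polynomials, and of Borwein, Li and Yao [4] for convex polynomial inequalities, also grow exponentially with $n$. Exponents governed instead by a degree of singularity were found by Wang and Pang [24] for convex quadratic inequalities and by Sturm [23] for linear matrix inequalities. These are the closest precedents for our error bound. They start from convex constraint functions of a special form, which a monotone operator does not supply.

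We show that under monotonicity the dimension can be replaced by the following quantity. Suppose $Z\ne\varnothing$, and fix $\bar z$ in the relative interior $\operatorname{ri}Z$. Let

$$G=\{x\in D\mid\langle F(\bar z),x-\bar z\rangle=0\}.$$

Let $U$ be the subspace parallel to the affine hull of $G$, and let $V$ be the subspace parallel to the smallest face of $\Omega$ containing $Z$. Thus $\bar z+v\in\Omega$ for all small $v\in V$. The *degeneracy* of the problem is

$$s=\dim U-\dim(U\cap V). \tag{1.5}$$

It does not depend on $\bar z$. For a complementarity problem, with $D=\Omega=R^n_+$, it counts the indices $i$ such that $z_i=F_i(z)=0$ at *every* solution. It is zero if one solution is strictly complementary, and it is zero if $\Omega=R^n$.

We prove (Theorem 1) that (1.4) holds on bounded sets with

$$p=\begin{cases}d^{\,s+1}&\text{if $d$ is even},\\ (d+1)(d-1)^s-1&\text{if $d$ is odd}.\end{cases} \tag{1.6}$$

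No uniqueness or second-order condition is assumed. For every $d$ and $s$ there is a problem for which no smaller $p$ is valid (Theorem 3). In particular, a solvable monotone polynomial system in any number of unknowns has an exponent no worse than that of the single equation $z^d=0$. The constant $\alpha$ depends on the problem, and Theorem 1 gives no estimate for it.

A sharper form of the bound gives the rate $O(k^{-1/(p-1)})$ for the exact algorithm with constant parameter, and corresponding rates for growing parameters and inexact steps (Theorem 2). The customary argument from (1.4) alone yields only half this exponent. The result applies to both the primal and the dual iterates of the proximal method of multipliers [20].

When $\Omega=R^n$, the constants can be controlled as well. The range of $T$ is then a polyhedron. For rational data one can decide solvability in polynomial time, and find a point within distance $\varepsilon$ of $Z$ in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 4). Slot, Steurer and Wiedmer [22] recently proved that a convex polynomial can be minimized over a polyhedron in polynomial time, with accuracy measured in objective value. Theorem 4 extends this to mappings that are not gradients, with accuracy measured in distance. Ellipsoid methods for variational inequalities, such as that of [2], start from a bounded set and produce a point that nearly satisfies the inequality.

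The proof of Theorem 1 has two parts. In § 2 we show that on a convex set where $B$ vanishes, the variational inequality becomes a system of convex polynomial inequalities. That system is treated by facial reduction, following the ideas of [5], [23], [24]. The main new step, in § 3, shows that approximate solutions lie close to such sets. It uses leading terms along arcs, as in the method of Newton polyhedra, and the point is that monotonicity prevents those terms from cancelling.

We write $\operatorname{lin}C$ for the subspace parallel to $\operatorname{aff}C$, and $e$ for the largest even integer not exceeding $d$. The sign $\lesssim$ denotes inequality up to a constant factor independent of the variable points. In §§ 2–5 it is assumed that $Z\ne\varnothing$.

## 2. Skew sets and their convex inequalities.

Three standard facts will be used repeatedly. First, a polynomial that vanishes on a convex set vanishes on its affine hull. Second, the distance from a point to the solution set of a consistent linear system is at most a constant times the violation of the system, and the constant depends only on the matrix (Hoffman [7]). Third, if $\phi(\theta)=\sum_{i=0}^d\phi_i\theta^i$ and $\tau>0$, then interpolation at equally spaced nodes gives

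$$\max_i|\phi_i|\tau^i\le K_d\max_{0\le\theta\le\tau}|\phi(\theta)|,\qquad K_d=(d+1)(2d)^d. \tag{2.1}$$

Call a convex set $C$ *skew* if $B=0$ on $C\times C$. Its affine hull is then skew too.

**PROPOSITION 1.**

(a) *If $x,y\in\Omega$ and $B(x,y)=0$, the segment $[x,y]$ is skew.*

(b) *If $C$ is skew and $v\in\operatorname{lin}C$, then $\langle F(\cdot),v\rangle$ is affine on $C$.*

(c) *If $C\subset\Omega$ is skew, $x^0\in C$ and $u\in\Omega$, then $\langle F(\cdot),u-x^0\rangle$ is concave on $C$. In particular, $F$ is affine on $C$ if $C$ meets the interior of $\Omega$.*

*Proof.* In (a), the function $\theta\mapsto\langle F(x+\theta(y-x)),y-x\rangle$ is nondecreasing on $[0,1]$ and has equal values at the endpoints, so it is constant.

For (b), note that $\langle F(x),x-y\rangle=\langle F(y),x-y\rangle$ for $x,y\in\operatorname{aff}C$. The right side is affine in $x$. Subtract the identities for $y$ and $y+v$.

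For (c), the quadratic form of $F'(x)$ is nonnegative on $\operatorname{lin}\Omega$ for every $x\in\Omega$. If $x\in C$ and $h\in\operatorname{lin}C$, the form vanishes at $h$. Therefore

$$\langle F'(x)h,v\rangle+\langle F'(x)v,h\rangle=0\qquad\text{for all }v\in\operatorname{lin}\Omega.$$

Differentiation in the direction $h$ gives $\langle F''(x)(h,h),v\rangle=-\langle F''(x)(v,h),h\rangle$. Now take $v=u-x$. The function $\theta\mapsto\langle F'(x+\theta v)h,h\rangle$ is nonnegative on $[0,1]$ and vanishes at $0$, so its derivative there is nonnegative. Hence $\langle F''(x)(h,h),u-x\rangle\le0$. By (b), $\langle F''(x)(h,h),x-x^0\rangle=0$. Adding these relations proves concavity. If $x^0$ is interior to $\Omega$, the vector $u-x^0$ can have any direction, which gives the last assertion. ∎

**PROPOSITION 2.** *The set $Z$ is skew and is contained in $G$. Moreover, $F(x)\perp U$ for every $x\in\operatorname{aff}Z$.*

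*Proof.* For $x,y\in Z$, the numbers $\langle F(x),y-x\rangle$ and $\langle F(y),x-y\rangle$ are nonnegative and have sum $-B(x,y)\le0$. Both therefore vanish, which proves the first statement.

Let $u\in G$. On $Z$ the function $\langle F(x),u-\bar z\rangle=\langle F(x),u-x\rangle$ is nonnegative, and it is concave by Proposition 1(c). It vanishes at $\bar z\in\operatorname{ri}Z$, hence on $Z$ and on $\operatorname{aff}Z$. ∎

*Remark 1.* Thus $G$ is contained in the face of $D$ on which $\langle F(x),\cdot\rangle$ is minimal, for every $x\in Z$. This shows that $G$ is independent of $\bar z$, and it justifies the description of $s$ for complementarity problems. A solution is *strictly complementary* if it lies in the relative interior of the face just mentioned. If one exists, $G$ is the smallest face of $D$ containing $Z$. Then $U\subset V$ and $s=0$.

The next estimate concerns a single convex polynomial; compare [10], [25].

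**PROPOSITION 3.** *Let $g$ be a polynomial of degree at most $d$ that is convex and nonnegative on a polytope $C$. Suppose its zero set $C'$ in $C$ is nonempty. Then $C'=C\cap\operatorname{aff}C'$, and $\operatorname{dist}(x,C')^d\lesssim g(x)$ on $C$. If $C'$ meets $\operatorname{ri}C$, the exponent $d$ can be replaced by $e$.*

*Proof.* The set $C'$ is convex, so $g$ vanishes on its affine hull. We may suppose $C'\ne C$. Choose finitely many affine functions $l_i$ whose common zero set is $\operatorname{aff}C'$, and cut $C$ into polytopes according to their signs.

On each piece $\sum|l_i|$ is affine. Hence the convex hull of the vertices of that piece lying outside $C'$ is disjoint from $C'$, and $g$ has a positive lower bound on it. Every $x\in C\setminus C'$ can therefore be written as

$$x=x'+\tau(x''-x'),\qquad x'\in C',\quad x''\in C,\quad 0<\tau\le1,\quad g(x'')\gtrsim1.$$

The polynomial $\phi(\theta)=g(x'+\theta(x''-x'))$ is nonnegative and nondecreasing on $[0,1]$. By (2.1), $g(x)\gtrsim\tau^d\phi(1)\gtrsim\operatorname{dist}(x,C')^d$.

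Suppose now that $x^0\in C'\cap\operatorname{ri}C$. For a unit vector $h\in\operatorname{lin}C$ orthogonal to $\operatorname{lin}C'$, the polynomial $\theta\mapsto g(x^0+\theta h)$ is nonzero and is nonnegative near $0$. Its lowest term has even degree, so its coefficients of degree at most $e$ do not all vanish. Compactness of the unit sphere and (2.1) give $g(x^0+\tau h)\gtrsim\tau^e$, uniformly in $h$ and small $\tau>0$.

Given $x\in C$, write $x-x^0=y+h$ with $y\in\operatorname{lin}C'$ and $h\perp\operatorname{lin}C'$. For a fixed small $\theta>0$, the point $x^0-\theta y/(1-\theta)$ belongs to $C'$. Convexity then gives

$$\theta g(x)\ge g(x^0+\theta h)\gtrsim\|h\|^e.$$

Finally, $\operatorname{dist}(x,C')\lesssim\|h\|$ by Hoffman's bound. ∎

Fix $R>0$, and let $Q$ be the cube with center $\bar z$ and half side $R+1$. A *section* is a polytope

$$C=Y\cap\Omega\cap Q,\qquad\text{where $Y$ is a skew affine set and }\bar z\in Y\subset\operatorname{aff}G.$$

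Let $W(C)$ be the subspace of all $v\in U$ such that $\langle F(\cdot),v\rangle$ is affine on $C$. Let $\kappa(C)$ be its codimension in $U$, and let $\pi(C)$ be the dimension of the image of $\operatorname{lin}C$ in $R^n/V$. Neither number increases on passing to a smaller section. Put

$$\nu(C)=e^{\kappa(C)}(d/e)^{\pi(C)}.$$

Proposition 1 and the inequality $d/e\le e$ give

$$W(C)\supset\operatorname{lin}C+(U\cap V),\qquad\kappa(C)+\pi(C)\le s,\qquad1\le\nu(C)\le e^s. \tag{2.2}$$

**PROPOSITION 4.** *For each section $C$,*

$$\operatorname{dist}(z,Z)^{\nu(C)}\lesssim\|w\|+\|z-y\|\qquad\text{whenever }z\in Q,\ w\in T(z),\ y\in C. \tag{2.3}$$

*Proof.* Choose finitely many $x^i\in D$ such that the vectors $x^i-\bar z$ generate the tangent cone to $D$ at $\bar z$. Form a list $g_1,\dots,g_N$ consisting of the functions $-\langle F(\cdot),x^i-\bar z\rangle$, together with affine functions whose nonpositivity defines $D$. All of them are convex on $C$. Put $g^+=\max\{0,g_1,\dots,g_N\}$.

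For $y\in C$ we have $\langle F(y),y-\bar z\rangle=\langle F(\bar z),y-\bar z\rangle=0$. Consequently $y\in Z$ if and only if $g^+(y)=0$. Also,

$$-\langle F(y),x^i-\bar z\rangle=\langle F(y),y-x^i\rangle,\qquad\langle F(z),z-x^i\rangle\le\langle w,z-x^i\rangle.$$

Thus $g^+(y)\lesssim\|w\|+\|z-y\|$, and it suffices to prove

$$\operatorname{dist}(y,Z)^{\nu(C)}\lesssim g^+(y)\qquad\text{for }y\in C. \tag{2.4}$$

We use induction on $\dim C$, the case $C=\{\bar z\}$ being trivial. Since $g^+$ is Lipschitz continuous on $C$, it is enough to find a section $C'\subset C$ of lower dimension and a number $\mu\ge1$ such that

$$\operatorname{dist}(y,C')^\mu\lesssim g^+(y)\ \text{ on }C,\qquad\mu\,\nu(C')\le\nu(C). \tag{2.5}$$

Let $C_0$ be the subset of $C$ on which all the $g_i$ that are affine on $C$ are nonpositive. It contains $\bar z$, and $\operatorname{dist}(y,C_0)\lesssim g^+(y)$. If $C_0$ misses $\operatorname{ri}C$, it lies in a proper face $C'$ of $C$, and (2.5) holds with $\mu=1$.

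If $C_0$ meets $\operatorname{ri}C$, the theorem of the alternative [17, Thm. 21.2] leaves two possibilities. In the first, all the nonaffine $g_i$ are negative at some point of $C_0$. (This includes the case where there are none.) Projecting $y$ onto $C_0$ and then moving toward that point gives $\operatorname{dist}(y,Z)\lesssim g^+(y)$, which proves (2.4).

In the second, there are $\lambda_i\ge0$, positive for at least one nonaffine $g_i$, such that $g=\sum\lambda_ig_i\ge0$ on $C$. Since $\bar z\in Z$, we have $g_i(\bar z)=0$ whenever $\lambda_i>0$. The zero set $C'$ of $g$ in $C$ is therefore a section.

Each $g_i$ with $\lambda_i>0$ is affine on $C'$, because a positive combination of these convex functions vanishes there. One of them is nonaffine on $C$. Its vector $x^i-\bar z$ lies in $U$, since $g_i(\bar z)=0$, and so belongs to $W(C')\setminus W(C)$. Thus $\kappa(C')<\kappa(C)$, and $\dim C'<\dim C$.

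If $C'$ meets $\operatorname{ri}C$, Proposition 3 gives (2.5) with $\mu=e$. Otherwise $C'$ lies in a proper face of $C$. That face contains $\bar z$, so its parallel subspace contains $V\cap\operatorname{lin}C$. It follows that $\pi(C')<\pi(C)$, and Proposition 3 gives (2.5) with $\mu=d$. ∎

## 3. The error bound.

We first choose coordinates adapted to an arc.

**PROPOSITION 5.** *Let $u(t)$ be analytic near $0$, with $u(t)\in G$ for small $t\ge0$. There are integers $0<a_1<\dots<a_m$, possibly with $m=0$, and vectors $v_i$ in the tangent cone to $G$ at $u(0)$, such that*

$$u(t)=u(0)+\sum_{i=1}^m\rho_i(t)v_i,\qquad t^{-a_i}\rho_i(t)\to1\quad\text{as }t\downarrow0. \tag{3.1}$$

*Proof.* Project $u(t)-u(0)$ onto the direction of its first nonzero Taylor coefficient, and repeat with the remainder. This gives $u(t)-u(0)=\sum\phi_i(t)h_i$. Here the $h_i$ are orthonormal, and the $\phi_i$ have positive leading coefficients and strictly increasing orders $a_i$.

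The tangent cone is defined by finitely many linear inequalities $l\ge0$. For each of them, the first nonzero number among $l(h_1),l(h_2),\dots$, if there is one, is positive. Hence for a small $\delta>0$ all the vectors $q_i=h_1+\delta h_2+\dots+\delta^{i-1}h_i$ belong to the cone. With $\phi_{m+1}=0$, we have

$$u(t)-u(0)=\sum_i\big(\delta^{1-i}\phi_i(t)-\delta^{-i}\phi_{i+1}(t)\big)q_i.$$

Positive rescaling of the $q_i$ gives (3.1). ∎

The following proposition is what rules out cancellation. Coordinates in $R^{m+1}$ are numbered from $0$ to $m$.

**PROPOSITION 6.** *Let $H:R^{m+1}\to R^{m+1}$ be polynomial and monotone on the nonnegative orthant, with $H'(0)$ symmetric. Suppose that, for some $\omega$,*

$$\Lambda_tH(\Lambda_t\rho)=t^\omega H(\rho)\quad\text{for all }t>0,\qquad\Lambda_t=\operatorname{diag}(t^{a_0},\dots,t^{a_m}),$$

*where all $a_i$ are positive and $a_1,\dots,a_m$ are distinct. Suppose also that $H$ vanishes on the subspace of the coordinates $0,\dots,k$, where $0\le k<m$. Let $\xi$ have entries $1$ in these coordinates and $0$ in the others, and let $\zeta=(0,1,\dots,1)$. Unless $H$ is identically zero,*

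$$\langle H(\zeta)-H(\xi),\zeta-\xi\rangle>0.$$

*Proof.* Assume that this number is zero. We apply Proposition 1 to $H$ and the orthant. The segment $[\xi,\zeta]$ is skew, and its inner points have positive coordinates, so $H$ is affine on it. Since $H(\xi)=0$ and $H'(\xi)\xi=0$, every inner point $y$ satisfies

$$H(y)=H'(\xi)(y-\xi)=H'(\xi)y.$$

The nonnegative quadratic form of $H'(\xi)$ vanishes at $\xi$ and at $y-\xi$. It therefore vanishes at $y$, so $\langle H(y),y\rangle=0$.

Now $[0,y]$ is also skew and meets the open orthant. Hence $H(y)=H'(0)y$ and $\langle H'(0)y,y\rangle=0$. Because $H'(0)$ is symmetric and positive semidefinite, $H(y)=0$.

Let $N$ be the set of zeros of $H$ in the open orthant. A point $y$ of that orthant belongs to $N$ exactly when $\langle H(x),x-y\rangle\ge0$ for all $x\ge0$. Thus $N$ is convex, and $H$ vanishes on $\operatorname{aff}N$.

This affine hull is invariant under every $\Lambda_t$. It contains $\xi$ and $\zeta$, and hence also $0=\lim_{t\downarrow0}\Lambda_t\zeta$, so it is a subspace. The vectors $\Lambda_t\zeta$ span the coordinates $1,\dots,m$, because their exponents are distinct. Together with $\xi$ they span $R^{m+1}$. Therefore $H=0$. ∎

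For $\|z-\bar z\|\le R$, let $z'$ be the point of $Z$ nearest to $z$, and put

$$r=\|z-z'\|,\qquad\hat z=z'+(r/R)(\bar z-z').$$

Then $\hat z\in Z$ and $\|z-\hat z\|\le2r$. Choose $\eta>0$ so that $Z$ contains the ball in $\operatorname{aff}Z$ with center $\bar z$ and radius $\eta$. By convexity, $Z$ also contains the ball in $\operatorname{aff}Z$ with center $\hat z$ and radius $\eta r/R$. If $r>0$, every affine function $\phi$ that is nonnegative on $Z$ consequently satisfies

$$\phi(x)\le\Big(1+\frac{R\|x-\hat z\|}{\eta r}\Big)\phi(\hat z)\qquad\text{for all }x\in\operatorname{aff}Z. \tag{3.2}$$

**THEOREM 1.** *Let $F$ be a polynomial mapping of degree at most $d$, $d\ge2$, monotone on a polyhedron $\Omega\supset D$. Suppose $Z\ne\varnothing$, and define $s$ and $p$ by (1.5) and (1.6). For every $R>0$ there is a constant $\alpha$ such that, whenever $w\in T(z)$ and $\|z-\bar z\|\le R$,*

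$$\operatorname{dist}(z,Z)^{p+1}\le\alpha\big(\langle w,z-\hat z\rangle+\|w\|^2\big) \tag{3.3}$$

*and*

$$\operatorname{dist}(z,Z)\le\alpha\|w\|^{1/p}. \tag{3.4}$$

*Proof.* If $0<r$ and $\|w\|\le r$, then (3.3) implies $r^p\le3\alpha\|w\|$. If $\|w\|>r$, then $r^p\le R^{p-1}\|w\|$. So only (3.3) needs proof, and we may assume $r>0$. Write $\Delta=\langle w,z-\hat z\rangle\ge0$, and let $u$ be the point of $G$ nearest to $z$.

*Step 1: passage to the face $G$.* For $x\in Z$,

$$\langle w,z-x\rangle\ge B(z,x)+\langle F(x),z-x\rangle,$$

and both terms on the right are nonnegative. In particular, $B(z,\hat z)\le\Delta$. Hoffman's bound gives $\|z-u\|\lesssim\langle F(\bar z),z-\bar z\rangle\le\langle w,z-\bar z\rangle$. Using (3.2) and $Z\subset G$, we obtain

$$\|z-u\|\lesssim\min\{\|w\|,\ \Delta/r,\ r\}. \tag{3.5}$$

Since $F$ is Lipschitz continuous on bounded sets, $B(u,\hat z)\lesssim B(z,\hat z)+r\|z-u\|\lesssim\Delta$. By Proposition 2, $B(u,x)=\langle F(u),u-x\rangle$ for $x\in\operatorname{aff}Z$. This is affine in $x$ and nonnegative on $Z$, so (3.2) gives

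$$B(u,x)\lesssim\Delta\qquad\text{if }x\in\operatorname{aff}Z\text{ and }\|x-z\|\lesssim r. \tag{3.6}$$

*Step 2: choice of an arc.* Suppose (3.3) fails for every $\alpha$. The tuples $(z,w,u,r,\theta)$, with $z,w,u,r$ as above and $\Delta+\|w\|^2<\theta r^{p+1}$, form a semialgebraic set. Its closure contains a point with $\theta=0$ and $w=0$.

By the curve selection lemma [3, Prop. 8.1.13], a point in the closure of a semialgebraic set is the endpoint of an analytic arc in that set. Along such an arc, as $t\downarrow0$,

$$\Delta+\|w\|^2=o(r^{p+1}). \tag{3.7}$$

The graph of $T$ is closed, so $z_0=z(0)=u(0)$ belongs to $Z$. Thus $r(t)$ vanishes at $0$ to some finite order $a_0>0$. From now on constants may depend on the arc. Since $p+1\ge2e^s$,

$$\|w\|=o(r^{e^s}). \tag{3.8}$$

Represent $u(t)$ by (3.1), and put

$$v_0=\bar z-z_0,\qquad Y_l=z_0+\operatorname{span}\{v_0,\dots,v_l\},\qquad C_l=Y_l\cap\Omega\cap Q.$$

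The vectors $v_0,\dots,v_m$ need not be independent. They all lie in the tangent cone to $G$ at $z_0$, so $\bar z\in Y_l=\operatorname{aff}C_l\subset\operatorname{aff}G$.

If $Y_m$ were skew, Proposition 4 with $y=u(t)$, together with (3.5), would contradict (3.8). Let $j$ be the first index for which $Y_j$ is not skew. Let $k$ be the last index for which $Y_k\subset\operatorname{aff}Z$. Then $0\le k<j$. The distance from $u(t)$ to $\operatorname{aff}Z$ has order $a_{k+1}$ and is at most $2r$. Hence

$$a_0\le a_{k+1}\le a_j. \tag{3.9}$$

For $1\le l\le j$, the polytope $C_{l-1}$ is a section. For small $t$ it contains $y=z_0+\sum_{1\le i<l}\rho_i(t)v_i$. Proposition 4 gives $r^{\nu(C_{l-1})}\lesssim\|w\|+t^{a_l}$. In view of (3.8),

$$a_l\le\nu(C_{l-1})\,a_0\le e^sa_0\qquad(1\le l\le j). \tag{3.10}$$

*Step 3: the leading terms do not cancel.* Let $M$ be the matrix with columns $v_0,\dots,v_m$. Let $J$ be the skew-symmetric part of $M^{\mathsf T}F'(z_0)M$, and define

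$$H(\rho)=M^{\mathsf T}F(z_0+M\rho)-J\rho.$$

Then $H'(0)$ is symmetric, and

$$\langle H(\rho)-H(\rho'),\rho-\rho'\rangle=B(z_0+M\rho,z_0+M\rho'). \tag{3.11}$$

Thus $H$ is monotone near $0$ in the nonnegative orthant.

By Proposition 2, $M^{\mathsf T}F(z_0+M\rho)$ vanishes on the subspace of the coordinates $0,\dots,k$. Its derivative at $0$ annihilates this subspace. So does the symmetric part of that derivative, since it is positive semidefinite. Hence so does $J$, and $H$ vanishes on the subspace.

Assign to a monomial $\rho_0^{\beta_0}\cdots\rho_m^{\beta_m}$ in the component $H_i$ the *weight* $a_i+\sum a_l\beta_l$. By (3.11), $H\ne0$. Let $\omega$ be the least weight that occurs, and let $H^0$ consist of the terms of that weight. Then

$$H^0(\rho)=\lim_{t\downarrow0}t^{-\omega}\Lambda_tH(\Lambda_t\rho),$$

uniformly on bounded sets. The mapping $H^0$ is nonzero and satisfies every hypothesis of Proposition 6.

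Consider the point

$$x(t)=z_0+t^{a_0}v_0+\sum_{i=1}^k\rho_i(t)v_i\in\operatorname{aff}Z.$$

By (3.5) and (3.9), $\|x-z\|\lesssim r$. After multiplication by $\Lambda_t^{-1}$, the coefficient vectors of $x(t)$ and $u(t)$ tend to $\xi$ and $\zeta$, respectively. Therefore

$$t^{-\omega}B(u(t),x(t))\to\langle H^0(\zeta)-H^0(\xi),\zeta-\xi\rangle>0.$$

Together with (3.6) and (3.7), this proves

$$\omega>(p+1)a_0. \tag{3.12}$$

*Step 4: a term of small weight.* Since $Y_j$ is not skew, some $H_i$ with $i\le j$ has a nonzero term involving only $\rho_0,\dots,\rho_j$. Hence

$$\omega\le(d+1)a_j. \tag{3.13}$$

If $d$ is odd, (3.10) gives $\omega\le(d+1)e^sa_0=(p+1)a_0$, contrary to (3.12).

Let $d$ be even, so that $\nu=d^{\kappa}$ and $p=d^{s+1}$. If $\kappa(C_{j-1})<s$, then (3.10) and (3.13) give $\omega\le(d+1)d^{s-1}a_0\le pa_0$, again a contradiction. Thus $\kappa(C_{j-1})=s$. By (2.2), this means that $W(C_{j-1})=U\cap V$, and that $v_0,\dots,v_{j-1}\in V$.

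Suppose $v_j\notin V$. The function $\langle F(\cdot),v_j\rangle$ is then nonaffine on $Y_{j-1}$, while it vanishes on $Y_k$. Let $l$ be the first index for which it is nonaffine on $Y_l$, so that $k<l<j$. Since $v_j\in W(C_{l-1})\setminus V$, we have $\kappa(C_{l-1})<s$, and (3.10) gives $a_l\le d^{s-1}a_0$. The component $H_j$ has a nonzero term involving only $\rho_0,\dots,\rho_l$. Consequently

$$\omega\le a_j+da_l\le2d^sa_0\le pa_0,$$

contrary to (3.12).

There remains the case $v_0,\dots,v_j\in V$. Restrict $(H_0,\dots,H_j)$ to the coordinates $0,\dots,j$, and let $S$ be the symmetric part of its Jacobian. This polynomial matrix is nonzero, because $Y_j$ is not skew. It is positive semidefinite in a full neighborhood of $(1,0,\dots,0)$, the point corresponding to $\bar z$.

If every monomial in $S$ had degree $d-1$ in $\rho_1,\dots,\rho_j$, then $S$ would be an odd function of these variables. Semidefiniteness would force $S=0$. So some monomial in $S$ has degree at most $d-2$ in them. It comes from a term of $H$ whose weight is a sum of at most $d+1$ numbers $a_i$ with $i\le j$, at most $d$ of which have $i\ge1$. Hence

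$$\omega\le a_0+da_j\le(1+d^{s+1})a_0.$$

This contradicts (3.12) and completes the proof. ∎

## 4. Rate of convergence.

Put

$$\sigma_k=1+\sum_{i<k}c_i,\qquad\gamma=\frac1{p-1}.$$

**THEOREM 2.** *Assume the hypotheses of Theorem 1. Let $\{z^k\}$ satisfy (1.3), and suppose that for some $c>0$ and $\beta>0$,*

$$\|z^0-\bar z\|\le\beta,\qquad c\le c_k\le\beta\sigma_k,\qquad\sum_{i\ge k}\varepsilon_i\le\beta\sigma_k^{-\gamma}\quad\text{for all }k. \tag{4.1}$$

*Then $z^k$ converges to a point $z^\infty\in Z$, and*

$$\|z^k-z^\infty\|\le K\sigma_k^{-\gamma}, \tag{4.2}$$

*where $K$ depends only on the problem, $\bar z$, $c$ and $\beta$.*

*Proof.* Write $r_k=\operatorname{dist}(z^k,Z)$ and $E_k=\sum_{i\ge k}\varepsilon_i$. Fix $k$, and continue the iteration exactly from $y^k=z^k$:

$$y^{i+1}=P_i(y^i),\qquad w^{i+1}=(y^i-y^{i+1})/c_i\in T(y^{i+1}).$$

The mappings $P_i$ are nonexpansive and fix $Z$. Hence $\|z^l-y^l\|\le E_k$, the distances from $y^i$ to each point of $Z$ are nonincreasing, and all these points lie within $R=2\beta$ of $\bar z$.

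Suppose $r_k>0$, and let $x=\hat z^k$. For $i>k$ we have $\|\hat y^i-x\|\le4r_k$. Thus (3.2) gives $\langle w^i,y^i-\hat y^i\rangle\lesssim\langle w^i,y^i-x\rangle$. Using (3.3) and $c_i\ge c$, we obtain

$$\begin{aligned}\|y^i-x\|^2-\|y^{i+1}-x\|^2&=2c_i\langle w^{i+1},y^{i+1}-x\rangle+c_i^2\|w^{i+1}\|^2\\&\gtrsim c_i\operatorname{dist}(y^{i+1},Z)^{p+1}.\end{aligned}$$

The sum of the left sides is at most $4r_k^2$. Therefore

$$r_l\lesssim\Big(\frac{r_k^2}{\sigma_l-\sigma_k}\Big)^{1/(p+1)}+E_k\qquad(l>k). \tag{4.3}$$

This also holds when $r_k=0$.

Let $A_l=\sigma_l^\gamma r_l$. If $\sigma_l<2$, then $A_l\le2^\gamma R$. Otherwise let $k$ be the last index with $\sigma_k\le\sigma_l/2$. By (4.1), $\sigma_k\ge\sigma_l/(2+2\beta)$. Since $(p+1)\gamma=2\gamma+1$, inequality (4.3) becomes

$$A_l\lesssim A_k^{2/(p+1)}+1.$$

The exponent is less than $1$, so induction gives a uniform bound for $A_l$. Finally, $\|z^l-z^k\|\le2r_k+E_k$ for $l\ge k$. This proves convergence and (4.2). ∎

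*Remark 2.* For constant $c_k$, the rate in (4.2) is $O(k^{-1/(p-1)})$. When $s=0$ this is $O(k^{-1/(d-1)})$. For $c_k=\lambda^k$ with $\lambda>1$, and errors as in (4.1), it is $O(\lambda^{-\gamma k})$. Geometric growth of the parameters thus gives a geometric error estimate with any prescribed ratio.

## 5. Application to convex programming and saddle points.

Let $L(x,y)$ be a polynomial of degree at most $d+1$ that is convex-concave on a product $D$ of two polyhedra. Then $F=(\nabla_xL,-\nabla_yL)$ is monotone on $D$, and $Z$ is the set of saddle points. Theorems 1 and 2 apply whenever a saddle point exists, with $p=d$ if one is strictly complementary.

Consider in particular the program

$$\text{minimize }f_0(x)\quad\text{subject to }x\in X,\quad f_i(x)\le0\quad(i=1,\dots,m). \tag{5.1}$$

Here $X\subset R^N$ is a polyhedron, and the $f_i$ are convex polynomials on $R^N$, with $\deg f_0\le d+1$ and $\deg f_i\le d$ for $i\ge1$. Take

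$$L=f_0+\sum y_if_i,\qquad D=X\times R^m_+,\qquad\Omega=R^N\times R^m_+.$$

Then $Z$ is the set of Kuhn–Tucker pairs, and (1.3) is the proximal method of multipliers [20].

**THEOREM 3.**

(a) *If (5.1) has a Kuhn–Tucker pair, then $s$ is the number of indices $i$ such that $f_i(x)=y_i=0$ for every such pair. In particular $s\le m$, whatever the dimension and the number of inequalities defining $X$.*

(b) *For every $d\ge2$ and $s\ge0$ there is a program of this kind, with degeneracy $s$, for which the exponent $1/p$ in (3.4) cannot be increased. For the same program, and any fixed parameters as in (4.1), the exponent $\gamma$ in (4.2) cannot be increased uniformly over the starting points, even for exact iteration.*

*Proof.* Write $\bar z=(\bar x,\bar y)$. The face $G$ is the product of a face of $X$ with $\{y\ge0\mid y_i=0\text{ if }f_i(\bar x)<0\}$. Also, $V=R^N\times\{y\mid y_i=0\text{ if }\bar y_i=0\}$. Thus $s$ counts the indices with $f_i(\bar x)=\bar y_i=0$. For such an index, the functions $f_i(x)$ and $-y_i$ are convex and nonpositive on $Z$, and they vanish at a relative interior point. They therefore vanish on $Z$. This proves (a).

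For (b) we use the familiar chains of inequalities (compare [4], [23])

$$f_i(x)=x_i^e-x_{i+1}\le0\quad(i=1,\dots,s),\qquad X=R^{s+1},$$

together with the curve $x_i(t)=t^{e^{i-1}}$, along which they all hold with equality.

If $d$ is even, take $f_0=0$ and add the constraint $x_{s+1}^d\le0$. The Kuhn–Tucker pairs are given by $x=0$, $y_1=\dots=y_s=0$ and $y_{s+1}\ge0$, so the degeneracy is $s$. At $z(t)=(x(t),0)$, the only nonzero component of $F$ is $-t^{d^{s+1}}$.

If $d$ is odd, take $f_0=x_{s+1}^{d+1}/(d+1)$. The only Kuhn–Tucker pair is $(0,0)$, and the degeneracy is again $s$. Along the curve put $y_s=x_{s+1}^d$ and $y_{i-1}=ey_ix_i^{e-1}$ for $i=s,\dots,2$; if $s=0$ there are no multipliers. At $z(t)=(x(t),y(t))$, only the first component of $F$ is nonzero. By the chain rule it equals

$$\frac{d}{dt}f_0(x(t))=e^st^{(d+1)e^s-1}.$$

In both cases $z(t)\to0\in Z$ and

$$\operatorname{dist}(z(t),Z)\ge t,\qquad w(t)=F(z(t))\in T(z(t)),\qquad\|w(t)\|\le e^st^p.$$

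This proves the first assertion of (b).

Now start the exact algorithm at $z(t)$. If $w\in T(z)$, then $z=P_i(z+c_iw)$, so $\|z-P_i(z)\|\le c_i\|w\|$. By induction, every step has length at most $c_i\|w(t)\|$. Thus

$$\operatorname{dist}(z^k,Z)\ge t-e^s\sigma_kt^p.$$

For $t=(2e^s\sigma_k)^{-\gamma}$ the right side is $t/2$. This proves the second assertion. ∎

## 6. Mappings monotone on the whole space.

Assume now that $F$ is monotone on $R^n$, and write $D=\{z\mid Az\le b\}$. We no longer assume that a solution exists.

Let $S(x)$ be the symmetric part of $F'(x)$, and let $\bar S$ be its mean over $[-1,1]^n$. Put $E=\ker\bar S$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Let $J$ now denote the skew-symmetric part of $F'(0)$.

For rational data, let $\ell$ be the input length. Here $F$ is given by its monomials, coefficients are written in binary, and $n$, $d$ and the exponents are written in unary. A quantity is *moderate* if its size is at most $2^{q(\ell)}$ for a polynomial $q$ independent of the instance. The letter $K$ denotes moderate constants, at least $1$.

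The matrices $\bar S$, $\Pi$ and $J$ can be computed in polynomial time. By Cramer's rule, the reciprocal of the least positive eigenvalue of $\bar S$ is moderate. So is the Hoffman constant of any rational matrix of polynomial length, *for arbitrary real right sides*. Also, $K_d$ is moderate, as are $F$ and $F'$ on balls of moderate radius. For real data, "moderate" is to be read as "bounded in terms of the data."

**PROPOSITION 7.** *There is a polynomial mapping $\Psi:E^\perp\to E^\perp$ such that*

$$F(z)=F(0)+Jz+\Psi(\Pi z). \tag{6.1}$$

*For moderate $y$ and all $h\in R^n$,*

$$B(y+h,y)\ge K^{-1}\|\Pi h\|^2-K, \tag{6.2}$$

$$\min\{1,\|\Pi h\|\}^{d+1}\le K\,B(y+h,y). \tag{6.3}$$

For gradients, (6.1) and (6.2) correspond to the structure theorem of [22], and (6.4) below corresponds to a lemma of [1].

*Proof.* Let $v\in E$. The nonnegative polynomial $\langle S(x)v,v\rangle$ has mean zero on the cube, so it vanishes identically. Every line in the direction $v$ is therefore skew. By Proposition 1, $F(x+tv)=F(x)+tF'(x)v$.

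It follows that $B(x+tv,x')$ is affine in $t$. Being nonnegative, it has slope zero, which means that

$$\langle F(x'),v\rangle=\langle F(x),v\rangle-\langle F'(x)v,x'-x\rangle.$$

Thus $\langle F(\cdot),v\rangle$ is affine, and $F'(x)v$ is independent of $x$. Its value is $F'(0)v=Jv$. The mapping $F(z)-F(0)-Jz$ is consequently constant along $E$ and takes its values in $E^\perp$. This is (6.1).

Apply (2.1) to the nondecreasing polynomial $\theta\mapsto\langle F(a+\theta h)-F(a),h\rangle$. For all $a,h$ and all $\lambda\ge1$, it gives

$$\langle S(a)h,h\rangle\le K_dB(a+h,a), \tag{6.4}$$

$$B(a+\lambda h,a)\le dK_d\lambda^{d+1}B(a+h,a). \tag{6.5}$$

Let $x=y+h$, and let $\mathcal M$ denote the mean over $a\in[-1,1]^n$. Since $2h=\mathcal M(x-a)+(x-2y)$, monotonicity and (6.4) give

$$2\langle F(x),h\rangle\ge\mathcal M\langle F(a),x-a\rangle+\langle F(2y),x-2y\rangle+K_d^{-1}\mathcal M\langle S(a)(x-a),x-a\rangle.$$

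The last mean is at least $\frac12\langle\bar Sh,h\rangle-K$. Therefore

$$2B(x,y)\ge\langle\mathcal MF(a)+F(2y)-2F(y),h\rangle+(2K_d)^{-1}\langle\bar Sh,h\rangle-K.$$

The vector paired with $h$ in the first term is moderate, and it lies in $E^\perp$ by (6.1). This proves (6.2).

In particular, $B(y+h,y)\ge1$ once $\|\Pi h\|$ reaches a moderate threshold. If $\|\Pi h\|$ is positive and smaller, dilate $h$ to that threshold and apply (6.5). This proves (6.3). ∎

**THEOREM 4.** *Let $F$ be polynomial and monotone on $R^n$, and let $D=\{z\mid Az\le b\}$ be nonempty.*

(a) *One has $Z\ne\varnothing$ if and only if the linear system*

$$Au\le b,\qquad y\ge0,\qquad(I-\Pi)\big(F(0)+Ju+A^{\mathsf T}y\big)=0 \tag{6.6}$$

*is consistent. In particular, the range of $T$ is a polyhedron.*

(b) *For rational data, with monotonicity given as a promise, one can decide whether $Z\ne\varnothing$ in time polynomial in $\ell$. If so, then for $\varepsilon=2^{-j}$ one can compute a rational point of $D$ within distance $\varepsilon$ of $Z$, in time polynomial in $\ell$ and $j$.*

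*Proof.* For $\xi\in E^\perp$, consider the following linear system in $(z,y)$:

$$\begin{gathered}Az\le b,\qquad y\ge0,\qquad\Pi z=\xi,\\ F(0)+Jz+\Psi(\xi)+A^{\mathsf T}y=0,\\ \langle F(0),z\rangle+\langle\Psi(\xi),\xi\rangle+\langle b,y\rangle\le0.\end{gathered} \tag{6.7}$$

Its matrix does not depend on $\xi$. Given the other conditions, the last one says that $\langle y,b-Az\rangle\le0$. Hence every solution has $z\in Z$. Conversely, let $w\in T(z)$. Then some $y$ satisfies the system for $\xi=\Pi z$, once the final two zeros are replaced by $w$ and $\langle w,z\rangle$.

*Existence.* The necessity of (6.6) follows from (6.1). Suppose it is consistent, and choose a moderate solution $(u,y^0)$. The vector $v=F(u)+A^{\mathsf T}y^0$ lies in $E^\perp$. Put $z_c=(I+cT)^{-1}(u)$ and $w_c=(u-z_c)/c$. Then

$$-c\|w_c\|^2=\langle w_c,z_c-u\rangle\ge B(z_c,u)+\langle v,\Pi(z_c-u)\rangle-\langle y^0,b-Au\rangle.$$

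By (6.2), both $\|\Pi z_c\|$ and $c\|w_c\|^2$ have moderate bounds independent of $c$. Along some sequence $c\to\infty$, we therefore have

$$\Pi z_c\to\xi,\qquad w_c\to0,\qquad\langle w_c,z_c\rangle\le\langle w_c,u\rangle\to0.$$

The right sides for which a linear system with fixed matrix is consistent form a closed set. Thus (6.7) is consistent for this $\xi$, and Hoffman's bound supplies a moderate solution.

Applying the criterion to $F-w$ describes the range of $T$ as the projection of a polyhedron. This proves (a). The decision assertion in (b) follows by linear programming.

*An error bound with moderate constant.* Suppose $Z\ne\varnothing$. Let $z$ be moderate, and let $w\in T(z)$ with $\|w\|\le1$. The nearest solution $z'$ is moderate too. Put $r=\|z-z'\|$ and $\rho=\|\Pi(z-z')\|$. By (6.3),

$$\rho^{d+1}\le KB(z,z')\le K\|w\|r.$$

Hoffman's bound for (6.7), with $\xi=\Pi z'$, gives $r\le K(\rho+\|w\|)$. Considering separately the cases $\rho\le\|w\|$ and $\rho>\|w\|$, we obtain

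$$\operatorname{dist}(z,Z)\le K\|w\|^{1/d}. \tag{6.8}$$

*Computation.* The point $z^*=(I+cT)^{-1}(0)$ has norm at most $2\operatorname{dist}(0,Z)$, which is moderate, and $-z^*/c\in T(z^*)$. By (6.8), $z^*$ lies within $\varepsilon/2$ of $Z$ if $c=K\varepsilon^{-d}$ with a sufficiently large moderate integer $K$. It remains to approximate this single proximal step. We use the ellipsoid method for contractions, as in [8].

Let $D'$ be the intersection of $D$ with a rational cube of moderate size containing $z^*$. Let $P$ be the projection onto $D'$, which can be computed exactly in polynomial time [9]. On $D'$ the mapping $F_c=F+I/c$ is strongly monotone with modulus $1/c$, and it has a moderate integer Lipschitz constant $L$. Consequently

$$\Phi(x)=P\big(Px-(cL^2)^{-1}F_c(Px)\big)$$

is a contraction of $R^n$ with fixed point $z^*$ and ratio at most $1-\delta$, where $\delta=1/(2c^2L^2)$.

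If $\|x-\Phi(x)\|\le\delta\varepsilon/2$, then $\|Px-z^*\|\le\varepsilon/2$, and we stop with $Px$. Otherwise, $\|\Phi(x)-z^*\|\le\|x-z^*\|$ implies

$$\langle x-\Phi(x),x-z^*\rangle\ge\tfrac12\|x-\Phi(x)\|^2.$$

The half space $\{x'\mid\langle x-\Phi(x),x-x'\rangle\ge0\}$ then contains the ball with center $z^*$ and radius $\delta\varepsilon/4$.

Supply these cuts to the central-cut ellipsoid method [6, Thm. 3.2.1]. If the stopping test were never met, that method would, in time polynomial in $\ell$ and $j$, enclose the ball in an ellipsoid of smaller volume than the ball itself. The test is therefore met within that time. ∎

*Remark 3.* Part (a) implies that a feasible complementarity problem is solvable whenever its mapping is polynomial and monotone on $R^n$. Megiddo's example [15] shows that monotonicity on the orthant is insufficient. Nor is monotonicity on $D$ sufficient for (b). The program of minimizing $x_N$ subject to $x_1\ge2$ and $x_i^2\le x_{i+1}$ has Kuhn–Tucker pairs, but all of them have $x_N=2^{2^{N-1}}$.
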